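# A lower bound for all deterministic contraction methods for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem asks for a point $x$ of a closed convex set $C\subseteq\mathbb R^n$ whose image $Ax$ lies in a closed convex set $Q$. When $C=\{x: c(x)\le 0\}$, halfspace-relaxation methods evaluate $c$ and a subgradient at each iterate, and move so that the distance to a solution never grows. We prove that this contraction property has a cost which no amount of memory or computation removes. Let $c$ be convex and 1-Lipschitz, with $C$ in the unit ball, and put $L=\ln(1/\varepsilon)$. For large $L$ and $n\ge K(\ln L)^4$, every deterministic method whose evaluation points all approach the solution monotonically needs, in the worst case, at least $L^{5/4}/(\ln L)^4$ evaluations to reach $c\le\varepsilon$. Hence a worst-case bound $\Lambda_n\ln(2/\varepsilon)$, valid for all $\varepsilon$, forces $\Lambda_n\ge\exp(\alpha n^{1/4})$ for large $n$. Here $K$ and $\alpha$ are positive absolute constants. Cutting-plane methods have $\Lambda_n=O(n)$. We show that this order remains attainable if the iterates only have to stay as close to every solution as the starting point is.

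*Keywords:* Split feasibility problem; Halfspace relaxation; Fejér monotonicity; Oracle complexity

## 1. Introduction

Treatment planning in radiation therapy and image reconstruction both lead to convex constraints on an unknown vector and on a linear image of it [6]. The basic model is the split feasibility problem (SFP) of Censor and Elfving [5]: given closed convex sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and a matrix $A$, find $x\in C$ with $Ax\in Q$.

Byrne's CQ algorithm [4] solves the SFP by exact projections. Yang [19] replaced these by projections onto Fukushima's halfspaces [8], each built from one subgradient at the current iterate. Qu and Xiu [17] applied this technique to a reformulation in $\mathbb R^n\times\mathbb R^m$. They stressed two features of their method: the halfspace comes from the current iterate, and the iterates contract towards the solutions. The second feature, also called Fejér monotonicity, underlies the theory of projection methods [2].

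How fast can a method with these two features be? Goffin [9] showed that the classical relaxation method is not polynomial. Methods that remember old halfspaces can be much faster in practice, and the Polyak minorant method [7] converges linearly under a sharpness condition. Cutting-plane methods, which need not be monotone, reach accuracy $\varepsilon$ in $O(n\ln(2/\varepsilon))$ evaluations without any such condition [12,15]; see [16] for the sharp order in all dimensions. To our knowledge, no earlier result prevents a contraction method with enough memory from doing the same.

In this paper we show that no deterministic contraction method can, provided that every point at which the constraint function is evaluated counts as an iterate. With the normalization of Section 2, the results are as follows.

(1) For large $L=\ln(1/\varepsilon)$, such a method needs at least $L^{5/4}/(\ln L)^4$ evaluations in the worst case, already in dimension $O((\ln L)^4)$.

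(2) If it has a worst-case bound $\Lambda_n\ln(2/\varepsilon)$ for all $\varepsilon$, then $\Lambda_n\ge\exp(\alpha n^{1/4})$ for large $n$.

(3) The weaker requirement $\|x^k-u\|\le\|x^0-u\|$, for all solutions $u$, is compatible with $\Lambda_n=O(n)$.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. Building convex functions from nested sets is a known source of counterexamples [3]. Long paths that approach all their later points appear in the study of descent curves [14] and of convex body chasing [1]. The new element is a trap which a contraction method cannot leave quickly, and which can be set repeatedly with the same range of function values.

Section 2 formulates the class of methods. Section 3 constructs two families of unit vectors. Section 4 proves (1) and (2), and Section 5 proves (3). Section 6 discusses the limits of the results.

## 2. A formulation of the contraction property

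If $Q$ contains $A(C)$, the solution set of the SFP is $C$. A lower bound for finding a point of $C$ is therefore a lower bound for the SFP, for every $A$, even when $A$ and $Q$ are fully known. We assume the following.

(H1) $C=\{x:c(x)\le0\}$ is a nonempty subset of the unit ball, where $c:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. We call such a function *admissible*.

(H2) An evaluation at $x$ returns $c(x)$ and a subgradient. The subgradient is selected by a rule that depends only on $c$ near $x$, for example the rule of least norm.

**Definition 2.1.** A *method* starts at $x^0=0$ and computes $x^{k+1}$ as an arbitrary deterministic function of $\varepsilon$ and of the evaluations at $x^0,\dots,x^k$. It is a *contraction method* if, whenever $c$ is admissible and $C$ consists of one point $u$,
$$\|x^{k+1}-u\|\le\|x^k-u\|\qquad\text{for all }k.$$

**Remark 2.1.** (i) This requirement is weaker than Fejér monotonicity. It holds for any method whose steps are relaxed projections, with parameters in $[0,2]$, onto closed convex sets containing $C$.

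(ii) All evaluation points must count. Otherwise a method could run a cutting-plane algorithm in the background and report only monotone points.

(iii) For $A=0$, $Q=\mathbb R^m$ and $y^0=0$, the method of [17] keeps $y^k=0$ and is a contraction method in this sense.

We now describe a game that produces hard functions. After translating and scaling, the method starts at some $x^0$, and admissibility refers to the ball $B(x^0,D)$. Fix $u^*\in B(x^0,D)$ and $\delta\in(0,D)$, and let $\omega=2D/\delta$.

An adversary presents closed convex sets $Z\ni u^*$ one at a time, each with an integer *rank* $r(Z)\ge0$. The current function is the maximum, over the sets presented, of
$$\omega^{-r(Z)}\operatorname{dist}(x,Z).$$
The last point proposed by the method is *pending* until it is answered. It *touches* $Z$ if its distance to $Z$ is at most $\delta$. If the pending point touches the latest set, the adversary presents the next set. Otherwise the adversary answers with the current function, and the method proposes a new point. The adversary may also pass to the next set early.

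The *stage* of $Z$ consists of the points that are pending while $Z$ is the latest set. The stage is *idle* if no answer is given in it. A *witness* is a point of $B(x^0,D)$ lying in all sets presented so far. We impose one rule.

(R) When $Z$ is presented, every point answered earlier either lies in $Z$ or was answered in the stage of a set of smaller rank.

**Proposition 2.1.** *Suppose that the adversary obeys* (R) *against a contraction method.*

(i) *No move of the method increases its distance to a current witness.*

(ii) *If $N$ answers are given and all ranks are at most $\bar r$, there is an admissible $c$ with a unique zero on which the first $N$ iterates satisfy $c(x^k)>\delta\omega^{-\bar r}$.*

**Proof.** We use induction on the number of answers. A point $x$ answered in a stage of rank $r$ has value greater than $\delta\omega^{-r}$. By (i) for the earlier moves, $\|x-u^*\|\le D$. By (R), each later term either vanishes at $x$ or is at most $D\omega^{-r-1}<\delta\omega^{-r}$ there. Later terms therefore do not change the function near $x$.

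Given a witness $u$, include in the maximum the term $\nu\|\cdot-u\|$, with $\nu>0$ so small that nothing changes near the answered points. The resulting function is admissible and has $u$ as its only zero. By (H2), the method makes the same moves on it. This proves (i), and the choice $u=u^*$ gives (ii). □

## 3. Some results on unit vectors

We use Hoeffding's inequality [11]: the mean of $\ell$ independent random variables of absolute value at most $h$ differs from its expectation by more than $t$ with probability at most $2\exp(-\ell t^2/2h^2)$. Applied to random sign vectors, it gives a standard fact.

**Lemma 3.1.** *For $N\ge2$ there are $N$ unit vectors in dimension $O(\ln N)$ whose pairwise inner products are at most $1/2$.*

The next lemma gives a long, finely divided path on a sphere of small dimension. Its proof samples a Fourier series, as in [18].

**Lemma 3.2.** *Let $T\ge2$ and $B\ge1$ be integers, $M=BT$ and $\tau=1/(8T)$. There are unit vectors $\gamma_0,\dots,\gamma_M$ in dimension $O(B\ln^3T)$ such that*
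$$\langle\gamma_s,\gamma_{t+1}\rangle\ge(1+\tau)\langle\gamma_s,\gamma_t\rangle>0\quad(t<s),\qquad \langle\gamma_t,\gamma_{t+1}\rangle\ge1-4\tau. \tag{1}$$

**Proof.** First let $B=1$. For $|\psi|\le\pi$,
$$1-\frac{2|\psi|}{\pi}=\sum_{j\text{ odd}}\beta_j\cos j\psi,\qquad \beta_j=\frac8{\pi^2j^2}.$$
Put $h=\pi/(8T)$, $w_j=\min\{2,jh\}$ and $\Sigma=\sum\beta_jw_j=O((\ln T)/T)$. Choose $j$ with probability $\beta_jw_j/\Sigma$, and let $g(t)=(\Sigma/w_j)\cos(jht)$. For $0\le t\le T$, the expectation of $g(t)$ is $1-t/(4T)$. Moreover,
$$|g(0)|\le\Sigma/h=O(\ln T),\qquad |g(t)-g(t+1)|\le\Sigma .$$
By Hoeffding's inequality and a union bound, some average $\hat g$ of $O(\ln^3T)$ such functions satisfies
$$\frac34\le\hat g(0)\le\frac54,\qquad \frac3{16T}\le\hat g(t)-\hat g(t+1)\le\frac5{16T}\quad(0\le t<T).$$
Let $k=\hat g/\hat g(0)$. Then $\tau\le k(t)-k(t+1)\le4\tau$, so $1/2\le k(t)\le1$ and $k(t)\ge(1+\tau)k(t+1)$. We can write $k(t)=\sum_l\alpha_l\cos(\theta_lt)$ with $\alpha_l>0$ and $\sum\alpha_l=1$. The vectors $\gamma_t=(\sqrt{\alpha_l}\cos\theta_lt,\sqrt{\alpha_l}\sin\theta_lt)_l$ have $\langle\gamma_s,\gamma_t\rangle=k(s-t)$, which gives (1).

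For larger $B$, suppose that $\gamma_0,\dots,\gamma_{bT}$ have been constructed. Attach an isometric copy of the first path that starts at $\gamma_{bT}$ and otherwise uses new orthogonal coordinates. For $t\le bT\le s$ we then have
$$\langle\gamma_s,\gamma_t\rangle=\langle\gamma_s,\gamma_{bT}\rangle\langle\gamma_{bT},\gamma_t\rangle,$$
so (1) is preserved. □

**Proposition 3.1.** *Let $V_t$ be the convex cone generated by $\gamma_t,\dots,\gamma_M$, and let $t<M$. Then*
$$\langle y,\gamma_{t+1}\rangle\ge(1-4\tau)\langle y,\gamma_t\rangle-4\sqrt\tau\operatorname{dist}(y,V_t),$$
$$\langle y,\gamma_{t+1}\rangle\ge(1+\tau)\langle y,\gamma_t\rangle-4\sqrt\tau\operatorname{dist}(y,V_{t+1}).$$

**Proof.** By (1), the vector $\gamma_{t+1}-(1-4\tau)\gamma_t$ has nonnegative inner product with every element of $V_t$. The same holds for $\gamma_{t+1}-(1+\tau)\gamma_t$ and $V_{t+1}$. Both vectors have norm at most $\sqrt{8\tau}+4\tau\le4\sqrt\tau$. □

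## 4. The lower bound and its proof

**Theorem 4.1.** *There are absolute constants $K$ and $L_0$ with the following property. Let $L=\ln(1/\varepsilon)\ge L_0$ and $n\ge K(\ln L)^4$. For every contraction method in $\mathbb R^n$ there is an admissible $c$ with a unique zero such that*
$$c(x^k)>\varepsilon\qquad\text{for all } k\le \frac{L^{5/4}}{(\ln L)^4}.$$

**Corollary 4.1.** *There is an absolute constant $\alpha>0$ such that, for large $n$, the following holds. If a contraction method reaches $c\le\varepsilon$ within $\Lambda_n\ln(2/\varepsilon)$ evaluations for all admissible $c$ and all $\varepsilon\in(0,1)$, then $\Lambda_n\ge\exp(\alpha n^{1/4})$.*

**Proof.** Apply Theorem 4.1 with $L=\exp((n/K)^{1/4})$. For large $n$ it gives $\Lambda_n\ge L^{1/5}$. □

The adversary will lead the method along the edges, or *legs*, of a polygonal path. Near the end of each leg the method must either take very short steps or enter a trap, and both cost many evaluations. The value of $L$ is governed by the number of ranks. All traps use the same ranks, so the method pays for each trap while $L$ pays for only one.

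Let $G$ be a large integer. All estimates below are for sufficiently large $G$, and implied constants are absolute. Put
$$J=4\lceil G^3\ln^3G\rceil,\quad T=GJ,\quad \tau=\frac1{8T},\quad M=T\lceil20\ln G\rceil,$$
$$D=G+2,\quad \delta=J^{-6},\quad \lambda=\frac{30\ln J}J,\quad \kappa=22\lambda .$$
Write $\mathbb R^n=\mathbb Re\oplus X\oplus Y$ as an orthogonal sum, with $\|e\|=1$. The space $X$ contains vectors $f_0,\dots,f_{G+1}$ from Lemma 3.1, and $Y$ contains $\gamma_0,\dots,\gamma_M$ from Lemma 3.2. Dimension $O(\ln^4G)$ suffices, and any further coordinates are put in $X$. We write $x_Y$ for the component of $x$ in $Y$.

Let $\Gamma$ be the polygonal path with vertices
$$b_i=ie+\tfrac1{10}f_i\qquad(0\le i\le G+1),$$
and set $x^0=b_0$ and $u^*=b_{G+1}$. Let $v_i$ be the unit vector from $b_{i-1}$ towards $b_i$. Each leg has length in $[1,1.02]$ and makes an angle at most $\arctan(1/5)$ with $e$. Hence
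$$\langle v_i,v_j\rangle\ge\tfrac{12}{13},\qquad \langle f_i,b_i-b_j\rangle\ge\tfrac1{20}\ \ (j\ne i),\qquad \langle f_i,v_i\rangle\ge\tfrac1{21},\qquad \langle f_i,v_{i+1}\rangle<0. \tag{2}$$
Let $U_i$ be the closed $10J^{-3}$-neighborhood of the part of $\Gamma$ that starts at $b_i+(b_{i+1}-b_i)/J$. Then $B(x^0,D)\supseteq U_0\supseteq\dots\supseteq U_G\ni u^*$.

**The adversary's strategy.** For $i=1,\dots,G$, perform the following steps, with $v=v_i$ and $f=f_i$.

*Step 1 (cones).* Let
$$\mathcal K=\{w:\langle v,w\rangle\ge\tfrac45\|w\|\},\qquad d_j=(1-1/J)^j\|b_i-b_{i-1}\|,\qquad u_j=b_i-d_jv.$$
Present $u_j+\mathcal K$ for $j=1,2,\dots$, ending with the first $j$ for which $d_j\le J^{-3}$. Denote the last $d_j$ by $d$ and the last $u_j$ by $o$, and put $R=d/J$. Introduce coordinates by
$$x=o+s(x)v+a(x),\qquad a(x)\perp v .$$
Thus $s(b_i)=JR$, and $o+\mathcal K=\{x:\|a(x)\|\le\frac34s(x)\}$.

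*Step 2 (halfspaces).* Present $H_j=\{x:s(x)\ge jR\}$ for $j=1,\dots,J$. Suppose that, immediately after an answer in the stage of some $H_{j^*}$ with $j^*>J/2$, the method proposes a point $z$ with
$$s(z)\ge s(x)+R/G\quad\text{for all answered points }x. \tag{3}$$
Then go at once to Step 3. If this never happens, the leg ends when $H_J$ is touched.

*Step 3 (trap).* Put $p=z-\frac R{2G}v$ and $E(x)=\langle f,p-x\rangle$. Present
$$Z_*=\{x:\langle x-p,\gamma_0\rangle+E(x)\ge0\},$$
and then, for $t=0,\dots,M$,
$$Z_t=\{x:\operatorname{dist}((x-p)_Y,V_t)\le\kappa(R+E(x))\}.$$
The leg ends when $Z_M$ is touched.

In every trap, $Z_*,Z_0,\dots,Z_M$ have ranks $0,1,\dots,M+1$. The cones and halfspaces of all legs receive the consecutive ranks $M+2,M+3,\dots$, so they obey (R).

We prove by induction that the following holds at the start of leg $i$.

(I) The pending point is within $2J^{-3}$ of $b_{i-1}$. All answered points are within $3/J$ of the part of $\Gamma$ from $b_0$ to $b_{i-1}$. All sets presented contain $U_{i-1}$, and (R) has been obeyed.

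This is clear for $i=1$. Assume it in Lemmas 4.1–4.4. By (2), $U_i\subseteq b_i+\mathcal K$, so the sets of Steps 1 and 2 contain $U_i$.

**Lemma 4.1.** *Every point $x$ in the stage of $u_j+\mathcal K$ satisfies $\|x-u_j\|\le2d_j/J$.*

**Proof.** The point $u_j$ lies in $U_{i-1}$ and in the cones presented so far, so it is a witness. By Proposition 2.1(i), it suffices to check the first point of each stage. For $j=1$ this follows from (I).

Put $h=d_j/J=\|u_{j+1}-u_j\|$. Let $x$ end stage $j$, and let $x'$ be its projection onto $u_j+\mathcal K$. Then $\|x-x'\|\le\delta$ and $r=\|x'-u_j\|\le2h$. Hence
$$\|x'-u_{j+1}\|^2\le r^2-\tfrac85rh+h^2\le\tfrac95h^2 ,$$
and $\|x-u_{j+1}\|\le1.35h+\delta\le2d_{j+1}/J$. □

**Lemma 4.2.** *All points of Step 2 satisfy $\|a(x)\|\le3R\ln J$. If the stage of $H_j$ is not idle, its points satisfy $|s(x)-jR|\le9R$. If also $j\ge36$, they satisfy $\|a(x)-a(x')\|\le2R/j$, where $x'$ is the first point of the stage. If the leg ends without a trap, at least $GJ/3$ answers are given in it.*

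**Proof.** The first point of Step 2 has $\|a\|\le2R$ by Lemma 4.1. Consider a stage of $H_j$ that is not idle. Its first point $x'$ touches the preceding set but not $H_j$, so $|s(x')-jR|\le R+\delta\le\sqrt2R$. Every point $o+jRv+b$ with $b\perp v$ and $\|b\|\le\frac34jR$ is a witness. Thus each point $x$ of the stage satisfies
$$(s(x)-jR)^2+\|a(x)-b\|^2\le2R^2+\|a(x')-b\|^2 . \tag{4}$$
Taking $b=0$ and using induction on $j$, we get
$$(s(x)-jR)^2+\|a(x)\|^2\le(4+2j)R^2.$$
The right side is less than $81R^2$ for $j\le36$.

For $j\ge36$ we have $\|a(x')\|\le jR/4$, so (4) applies to every $b\perp v$ within $jR/2$ of $a(x')$. The choice $b=a(x')$ gives $|s(x)-jR|\le\sqrt2R$. Displacing $b$ from $a(x')$ by $jR/2$, in the direction opposite to $a(x)-a(x')$, gives $jR\|a(x)-a(x')\|\le2R^2$. Summing over the stages yields $\|a(x)\|\le9R+2R\ln J\le3R\ln J$.

Suppose now that no trap occurs, and consider the largest value of $s$ among the proposed points. Points of earlier legs have $s<0$, and points of Step 1 have $s\le2R$. So this maximum is at most $(J/2+9)R$ until an answer is given in a stage with $j>J/2$. Since (3) fails, each such answer is followed by an increase of less than $R/G$. The maximum finally reaches $JR-\delta$, which takes at least $G(J/2-10)\ge GJ/3$ answers. □

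If a trap is set, Lemma 4.2 gives
$$s(p)\ge(j^*-10)R,\qquad \|a(p)\|\le3R\ln J,\qquad \|p-b_i\|\le d. \tag{5}$$

**Lemma 4.3.** *All sets of the trap contain $U_i$ and every point answered before the trap. In particular, they obey* (R).

**Proof.** Since $0\in V_t$, it suffices to show that each such point $x$ satisfies
$$\|(x-p)_Y\|\le\min\{E(x),\ \kappa(R+E(x))\}. \tag{6}$$

First let $x$ be answered in the present leg, and put $\sigma=s(p)-s(x)$. By (3), $\sigma\ge R/(2G)$. We claim that
$$\|a(x)-a(p)\|\le\lambda(R+\sigma). \tag{7}$$
Three cases cover these points.

*Case 1: $x$ was answered in the stage of $u_j+\mathcal K$.* By Lemma 4.1 and (5),
$$\sigma\ge d_j-d-2d_j/J+(J/2-10)R\ge d_j/3 .$$
The left side of (7) is at most $2d_j/J+3R\ln J\le4d_j(\ln J)/J$.

*Case 2: $x$ was answered in the stage of $H_j$, with $j<J/4$.* Then $s(x)<jR$, so $\sigma\ge JR/5$. The left side of (7) is at most $6R\ln J$.

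*Case 3: $x$ was answered in the stage of $H_j$, with $j\ge J/4$.* Then $\sigma\ge(j^*-j-10)R$. Since $a(p)=a(z)$, Lemma 4.2 bounds the left side of (7) by
$$8R(j^*-j+2)/J\le8(\sigma+12R)/J .$$

In each case (7) follows. Also $\lambda(R+\sigma)\le3G\lambda\sigma\le\sigma/1000$. By (2),
$$E(x)\ge\sigma/21-\lambda(R+\sigma)\ge\sigma/22 .$$
As $(x-p)_Y$ is a component of $a(x)-a(p)$, we obtain (6).

For the remaining points, note that $\Gamma$ has no component in $Y$. If $x$ was answered in an earlier leg, then (I), (2) and (5) give $E(x)\ge1/25$ and $\|(x-p)_Y\|\le4/J$. If $x\in U_i$, then (2) and (5) give $E(x)\ge1/(25J)$ and $\|(x-p)_Y\|\le11J^{-3}$. Both estimates imply (6). □

**Lemma 4.4.** *All points of the trap lie within $23R$ of $p$. If the trap ends, at least $T$ answers are given in it.*

**Proof.** Put $\bar u=p+11Rv_{i+1}$ and $W=JR/10$. By (2) and (5), $s(\bar u)\ge j^*R$ and $E(\bar u)>0$. Also $\bar u_Y=p_Y$.

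Consider the points $\bar u$, $\bar u+W(f+\gamma_0)$ and $\bar u+W\gamma_t$. Each has $s\ge j^*R>JR/2$ and $\|a\|<\frac38JR$, and lies within $2d$ of $b_i$. So each lies in $U_{i-1}$ and in all sets of Steps 1 and 2. It follows from the definitions of the trap sets, and from $\langle\gamma_t,\gamma_0\rangle\ge0$, that:

- $\bar u$ is a witness throughout the trap;
- $\bar u+W(f+\gamma_0)$ is a witness in the stage of $Z_*$;
- $\bar u+W\gamma_t$ is a witness in the stage of $Z_t$.

The first fact gives $\|x-\bar u\|\le\|z-\bar u\|\le12R$ for all points of the trap, and hence $\|x-p\|\le23R$. Put
$$\eta(x)=\frac{\|x-\bar u\|^2}{2W}\in\Big[0,\frac{720R}J\Big].$$
Expanding $\|x-\bar u-Wq\|^2$ shows that, while $\bar u+Wq$ is a witness,
$$\langle x-p,q\rangle-\eta(x)\quad\text{does not decrease.} \tag{8}$$
Let $z_t$ be the first point in the stage of $Z_t$, and define
$$\Pi_t=\langle z_t-p,\gamma_t\rangle-\eta(z_t).$$

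We first bound $\Pi_0$. Apply (8) with $q=f+\gamma_0$. Since $(z-p)_Y=0$ and $\langle f,z-p\rangle\ge R/(42G)$,
$$\langle z_0-p,\gamma_0\rangle-E(z_0)\ge\frac R{42G}-\frac{720R}J .$$
Because $z_0$ touches $Z_*$, we also have $\langle z_0-p,\gamma_0\rangle+E(z_0)\ge-\sqrt2\,\delta$. Adding the two inequalities gives
$$\Pi_0\ge\frac R{100G}. \tag{9}$$

Next let $y=(z_{t+1}-p)_Y$. By (8) with $q=\gamma_t$,
$$\langle y,\gamma_t\rangle\ge\Pi_t+\eta(z_{t+1}).$$
The point $z_{t+1}$ touches $Z_t$, so $\operatorname{dist}(y,V_t)\le25\kappa R$. If the stage of $Z_{t+1}$ is idle, then likewise $\operatorname{dist}(y,V_{t+1})\le25\kappa R$. Proposition 3.1 yields
$$\Pi_{t+1}\ge\mu\,\Pi_t-100\kappa R\sqrt\tau-2880\,\tau R/J,$$
where $\mu=1+\tau$ if the stage of $Z_{t+1}$ is idle, and $\mu=1-4\tau$ otherwise.

The two error terms are $o(\tau R/G)$. Indeed, $G/J\to0$ and
$$\frac{\kappa G}{\sqrt\tau}=O\Big(\ln J\,\sqrt{G^3/J}\Big)=O\big((\ln G)^{-1/2}\big).$$
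Therefore, as long as $\Pi_t\ge R/(300G)$,
$$\Pi_{t+1}\ge(1+\tau/2)\Pi_t\ \text{ for an idle stage},\qquad \Pi_{t+1}\ge(1-5\tau)\Pi_t\ \text{ otherwise}.$$

Suppose that the trap ends after fewer than $T$ answers. Then fewer than $T$ stages are not idle, and $(1-5\tau)^T\ge3/8$. By (9) and induction, $\Pi_t\ge R/(300G)$ for all $t$, and
$$\Pi_M\ge\frac R{300G}\Big(1+\frac\tau2\Big)^{M-T}\ge\frac R{300G}\Big(\frac{17}{16}\Big)^{20\ln G-1}.$$
Since $20\ln(17/16)>1.2$, the right side exceeds $23R$. This contradicts $\|z_M-p\|\le23R$. □

**Proof of Theorem 4.1.** By Lemmas 4.2 and 4.4, all points of Steps 2 and 3 lie within $2d$ of $b_i$. Together with Lemmas 4.1 and 4.3, this proves (I) for the next leg. Thus the strategy obeys (R), and all its sets contain $u^*$.

Each completed leg takes at least $GJ/3$ answers, and a leg that is never completed takes infinitely many. We may therefore stop the game after
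$$N=\lfloor G^2J/3\rfloor\ge G^5\ln^3G$$
answers.

A leg has at most $4J\ln J$ cones and $J$ halfspaces. The largest rank is therefore $\bar r=O(GJ\ln G)$, and $\ln\omega=O(\ln G)$. Apply Proposition 2.1(ii) and rescale to the unit ball. We obtain an admissible $c$ whose values at the first $N$ iterates exceed
$$\delta\omega^{-\bar r}/D\ge\exp(-K_1G^4\ln^5G),$$
where $K_1$ is an absolute constant.

Finally, choose $G=\lfloor K_1^{-1/4}L^{1/4}(\ln L)^{-5/4}\rfloor$. These values then exceed $\varepsilon$, and the dimension needed is $O((\ln L)^4)$. The number $N$ is at least a constant multiple of $L^{5/4}(\ln L)^{-13/4}$, which exceeds $1+L^{5/4}(\ln L)^{-4}$ for large $L$. □

## 5. A method with a weaker contraction property

Haugazeau's method [10] is not monotone, but it never moves farther from a solution than the starting point is. We show that this weaker property does not change the order $n\ln(2/\varepsilon)$. The algorithm is a Gaussian version of the center-of-gravity method [12]. We count only evaluations of $c$.

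**Algorithm 1.** Let $x^0=0$ and $\varepsilon\in(0,1)$. Stop as soon as $c(x^k)\le\varepsilon$. Otherwise, with $\xi^j\in\partial c(x^j)$, put
$$P_k=\{w:c(x^j)+\langle\xi^j,w-x^j\rangle\le\varepsilon/2,\ j\le k\},\qquad r_k=\operatorname{dist}(0,P_k).$$
Let $x^{k+1}$ be the mean of the probability density on $P_k$ proportional to $\exp(-n\|w\|^2/r_k^2)$.

**Theorem 5.1.** *For every admissible $c$, Algorithm 1 satisfies $\|x^k-u\|\le\|x^0-u\|$ for all $k$ and all $u\in C$. It stops after at most $70\,n\ln(2/\varepsilon)$ evaluations.*

**Proof.** Fix $u^*\in C$. Then $P_k\supseteq B(u^*,\varepsilon/2)$ and $\varepsilon/2\le r_0\le r_k\le1$.

For a convex set $P$ with interior, let $F(r,P)=\int_P\exp(-n\|w\|^2/r^2)\,dw$, and let $\mathbb E$ denote expectation for the corresponding probability density. If $u\in P$ and $0\le t<1$, the map $w\mapsto w+t(u-w)$ sends $P$ into itself. Hence
$$(1-t)^n\int_P\exp\big(-n\|w+t(u-w)\|^2/r^2\big)\,dw\le F(r,P).$$
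Differentiating at $t=0$ gives $2\,\mathbb E\langle w,w-u\rangle\le r^2$, that is,
$$\mathbb E\|w\|^2+\mathbb E\|w-u\|^2\le\|u\|^2+r^2 . \tag{10}$$
For $P=P_k$ and $r=r_k$ we have $\mathbb E\|w\|^2\ge r^2$. Jensen's inequality then proves the first assertion. From (10) we also get
$$\frac{\partial\ln F(r,P)}{\partial\ln r}=\frac{2n\,\mathbb E\|w\|^2}{r^2}\le2n\Big(1+\frac{\operatorname{dist}(0,P)^2}{r^2}\Big). \tag{11}$$

Put $F_k=F(r_k,P_k)$, and suppose that $c(x^{k+1})>\varepsilon$. We claim that
$$\ln F_{k+1}\le\ln F_k-0.4+10n\ln(r_{k+1}/r_k). \tag{12}$$
A halfspace containing the mean of a log-concave probability density has mass at least $1/e$ [13]. Hence $F(r_k,P_{k+1})\le(1-1/e)F_k$. If $r_{k+1}\le2r_k$, then (11) for $P_{k+1}$ gives (12). Otherwise (11) for $P_k$ gives
$$F_{k+1}\le F(r_{k+1},P_k)\le F_k\,(r_{k+1}/r_k)^{4n},$$
which also implies (12).

Clearly $F_0\le(\pi r_0^2/n)^{n/2}$. Let $q$ be the point of $P_k$ nearest to $0$. Then $P_k$ contains the ball with center $(1-r_k)q+r_ku^*$ and radius $r_k\varepsilon/2$. This ball lies in $B(0,3r_k)$ and contains a cube of side $r_k\varepsilon/\sqrt n$. Thus $F_k\ge e^{-9n}(r_k\varepsilon/\sqrt n)^n$.

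Summing (12), we find that if $c(x^j)>\varepsilon$ for all $j\le k$, then
$$0.4k\le10n\ln(2/\varepsilon)+n\big(10+\ln(1/\varepsilon)\big).$$
So $k\le64\,n\ln(2/\varepsilon)$, and the stated bound follows. □

## 6. Concluding remarks

For deterministic methods, monotone approach to the solution at all evaluation points is incompatible with a worst-case bound $\operatorname{poly}(n)\ln(2/\varepsilon)$. Comparison with the starting point alone is compatible with the bound $O(n\ln(2/\varepsilon))$.

The separation occurs at high accuracy, with $\ln(1/\varepsilon)$ roughly between $n^4$ and $\exp((n/K)^{1/4})$. It concerns bounds that are uniform over problems and accuracies, and says nothing about the asymptotic rate on one fixed problem. We do not claim that the exponents $5/4$ and $1/4$ are sharp, and the proof does not cover randomized methods.

Contraction has been measured here in the variable $x$. In the product space of [17], a method could store part of its decrease in distance in the residual $y-Ax$ and spend it later. Theorem 4.1 does not apply to such a method. It would be interesting to know whether this freedom removes the lower bound.
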